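# The least clustered data sets: a one-sided bound on the maximal cluster score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random vectors form spurious clusters. Can a careful arrangement of the vectors avoid them? We take the cluster score of Łuksza, Lässig and Berg for $N$ vectors of length $\sqrt M$ in $M$ dimensions, and minimize the score of the best cluster over all configurations. For every fixed threshold $\mu\neq\pm1$ and $M\le N\le c(\mu)M^2$, we prove that the minimum exceeds the Gaussian mean score by an amount of order $\sqrt{NM}$, the same order as in random data. The proof bounds the score from below by a norm of the moment tensors of the data. As an application, the longest signed sum of $N$ unit vectors in $\mathbb R^M$, minimized over the vectors, has length $\sqrt{2/(\pi M)}\,N+\Theta(\sqrt N+NM^{-3/2})$ for all $N$ and $M$.

---

A search for clusters in high-dimensional data tests many directions at once, and some of them score well by chance. Łuksza, Lässig and Berg [1] quantified this effect by a partition function in which each data set has weight $e^{\beta S_{\max}}$, where $S_{\max}$ is the score of its best cluster. Positive $\beta$ selects unusually clustered data and gives the cluster $p$-value. They left the opposite limit $\beta\to-\infty$ unsolved, noting its connection with sphere packing.

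This limit asks whether spurious clusters are caused by randomness at all. In random data the best score exceeds the mean by order $\sqrt{NM}$, while the score of a fixed center fluctuates only by order $\sqrt N$. A designed data set can be centered, whitened, and made to match further moments of the uniform distribution. One might expect such designs to remove almost all of the excess.

The main result of this paper is that they remove at most a constant factor. For vectors of equal length, thresholds $\mu\ne\pm1$, and $M\le N\le c(\mu)M^2$, *every* configuration has a cluster with excess score of order at least $\sqrt{NM}$. The range includes the thermodynamic limit of [1] with $N\ge M$.

For random data, the attainable projections have been studied in detail [2]. For arbitrary point sets, the closest results concern cap discrepancy [3], approximation of the ball by zonotopes [4,5], and subspace embeddings [6]. These bound a deviation in absolute value, and the bounds of [3–5] are designed for fixed dimension. A large absolute deviation may be a void instead of a cluster. We show below that a configuration can have a void of order $N$ while its best cluster has an excess of order only $\sqrt{NM}$. Two-sided estimates therefore do not answer our question. The one-sided problem has been studied for signed sums of unit vectors, where the leading order is known [7] and corrections have been estimated in fixed dimension [8].

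Our approach is to construct a random trial center, a Gaussian vector with a small polynomial perturbation adapted to the data. Related ideas are used to beat the random assignment in constraint satisfaction [9] and to optimize spin glasses [10]. The gain in score is linear in the perturbation and is measured by a moment tensor of the data. All losses are quadratic, and are controlled by the fourth moment tensor alone. We then show that a well-spread data set cannot make both its fourth and its higher moment tensors small.

*Data vectors and scoring.* Let $x_1,\dots,x_N\in\mathbb R^M$ satisfy $x_i\cdot x_i=M$, and let $v_i=x_i/\sqrt M$. For a function $u$ on the real line, put

$$F(z)=\sum_{i=1}^N u(v_i\cdot z),\qquad F_{\max}=\max_{z\cdot z=M}F(z).\tag{1}$$

For $u(h)=\max(h-\mu,0)$, the function $F$ is the cluster score of [1] and $F_{\max}=S_{\max}$. Our object is

$$S_*(N,M)=\min_{x_1,\dots,x_N}S_{\max}(x_1,\dots,x_N\,|\,\mu).$$

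Let $g$ be a standard normal variable with density $G$, let $\mathrm{He}_k$ be the monic Hermite polynomials, and set $\hat u_k=\mathbb E[u(g)\mathrm{He}_k(g)]$. For the cluster score we write $\bar s=\hat u_0$. Two integrations by parts give

$$\hat u_k=G(\mu)\,\mathrm{He}_{k-2}(\mu),\qquad k\ge2.\tag{2}$$

**Theorem 1.** For each $\mu\neq\pm1$ there are $c_1,c_2>0$ such that, for $M\le N\le c_1M^2$,

$$N\bar s+c_2\sqrt{NM}\ \le\ S_*(N,M)\ \le\ N\bar s+4\sqrt{NM}.$$

The lower bound is a case of a statement about general scores.

**Theorem 2.** Let $u$ be Lipschitz, with $\hat u_2\hat u_4\hat u_k\ne0$ for some even $k\ge8$. There are $c,C>0$ such that, for all $N\ge M\ge12$ and all unit vectors $v_1,\dots,v_N$,

$$F_{\max}\ge N\hat u_0+c\sqrt{NM}-CN/\sqrt M.\tag{3}$$

Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $u$ and $k$, and may change from line to line. For matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the array of entries, and $\|\cdot\|_{\rm op}$ is the operator norm.

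*Random and block configurations.* We begin with the upper bound, which is standard. Let the $v_i$ be independent and uniform on the unit sphere, and let $u$ be 1-Lipschitz. With independent signs $\varepsilon_i$, the symmetrization and contraction inequalities [11] give

$$\mathbb E\max_z\,[F(z)-\mathbb EF(z)]\le2\,\mathbb E\max_z\sum_i\varepsilon_i\,v_i\cdot z\le2\sqrt{NM}.\tag{4}$$

Write a standard Gaussian vector as $y=|y|\,\omega$, with $\omega$ uniform on the unit sphere. Then $\mathbb EF(z)=N\,\mathbb Eu(\sqrt M\omega_1)$, and

$$|\mathbb Eu(\sqrt M\omega_1)-\hat u_0|\le\mathbb E|\omega_1|\;\mathbb E\big||y|-\sqrt M\big|\le\sqrt{2/M}.\tag{5}$$

Hence $\mathbb ES_{\max}\le N\bar s+4\sqrt{NM}$ for $N\le M^2$. We also record the consequence of Stirling's formula that, uniformly in $M\ge1$,

$$\mathbb E|\omega_1|=\frac{\sqrt{2/\pi}}{\mathbb E|y|}=\sqrt{\frac2{\pi M}}\,\big(1+\Theta(1/M)\big).\tag{6}$$

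Very uneven configurations can do equally well. Take $\mu=0$ and an integer ratio $N/M$, and split $\mathbb R^M$ into $M/d$ orthogonal blocks of dimension $d$. Place $Nd/M$ random unit vectors in each block. The score is positively homogeneous, and the block components of a center satisfy $\sum_b|z_b|\le M/\sqrt d$. Applying (4) and (6) in each block, we find a configuration with

$$S_{\max}\le N\bar s\,(1+C/d)+2\sqrt{NM}.$$

The excess is $O(\sqrt{NM})$ as soon as $d\ge\sqrt{N/M}$. Yet a center inside one block scores at most $Nd/\sqrt M$, which is $o(N)$ when $M\to\infty$ with $d$ fixed. Thus a small $S_{\max}$ does not force the score to be nearly constant, and our proof may use only the upper bound $F\le F_{\max}$.

*Gaussian trial centers.* Trial centers need only be approximately normalized. Suppose a random vector $\zeta\ne0$ satisfies

$$\mathbb E(v\cdot\zeta)^2\le2\ \text{ for all unit }v,\qquad\mathbb E(|\zeta|^2-M)^2\le CM.\tag{7}$$

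Then

$$F_{\max}\ge\mathbb EF(\zeta)-CN/\sqrt M.\tag{8}$$

To see this, put $r=|\zeta|/\sqrt M$ and $z=\zeta/r$. If $r\ge1/2$, then $|v\cdot(\zeta-z)|\le2|v\cdot\zeta|\,|r^2-1|$, which has mean $O(M^{-1/2})$. The event $r<1/2$ has probability $O(1/M)$, and on it $|\zeta-z|\le\sqrt M$. Since $u$ is Lipschitz, (8) follows.

Call the configuration *spread* if every orthogonal projection $Q$ satisfies

$$\sum_i|Qv_i|^2\le N\Big(\frac{\operatorname{rank}Q}M+\frac1{12}\Big).\tag{9}$$

Suppose (9) fails for some $Q$. Let $B=Q-(\operatorname{rank}Q/M)I$, and let $\zeta$ be centered Gaussian with covariance $I+\eta B$, where $|\eta|\le1/2$. Condition (7) holds. The function $q\mapsto\mathbb Eu(\sqrt q\,g)$ is smooth on $[1/2,3/2]$, with derivative $\hat u_2/2$ at $q=1$. Therefore

$$\mathbb EF(\zeta)\ge N\hat u_0+\tfrac12\eta\hat u_2\sum_iv_i^TBv_i-C\eta^2N.$$

The sum exceeds $N/12$. A small fixed $\eta$ with the sign of $\hat u_2$ gives a gain $cN\ge c\sqrt{NM}$. This proves (3) for configurations that are not spread.

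*Moment tensors.* For the remaining configurations we use

$$T_k=\sum_{i=1}^Nv_i^{\otimes k}.$$

A *cut* divides the indices of a tensor into two nonempty groups, and so turns the tensor into a matrix. Call a tensor of order at least two *flat* if this matrix has operator norm at most 1 for every cut. Define

$$\|T\|_*=\max_{W\text{ flat}}\langle T,W\rangle.$$

Norms of this kind appear in noncommutative Khintchine inequalities [12]. Symmetrization preserves flatness, so for $T_k$ the maximum is attained at a symmetric $W$. Cutting off one index shows that a flat tensor has $\|W\|^2\le M$.

We write $W[v]$ for the contraction of one index with $v$, and $W\otimes_rW'$ for the contraction of $r$ indices of $W$ with $r$ indices of $W'$. The following composition argument is of the kind used in [13].

**Lemma 1.** Let $W,W'$ be flat and $r\ge1$. If both tensors keep a free index, then $W\otimes_rW'$ is flat.

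*Proof.* A cut divides the free indices of $W$ into inputs $A$ and outputs $B$, and those of $W'$ into inputs $A'$ and outputs $B'$. Let $D$ be the contracted indices. Suppose $A$ and $B'$ are nonempty. Apply $W$ as a map from $A$ to $B\cup D$, and then $W'$ as a map from $D\cup A'$ to $B'$, each tensored with the identity on the other indices. Both maps have norm at most 1. If $A$ or $B'$ is empty, then $A'$ and $B$ are nonempty, and we exchange the roles of $W$ and $W'$. ∎

*Polynomial trial centers.* The next inequality links these norms to the score. It holds for every configuration and every Lipschitz $u$.

**Proposition 1.** For even $k\ge4$ and $|\eta|\le1/2$,

$$F_{\max}\ge N\hat u_0+\gamma_k|\eta\hat u_k|\,\|T_k\|_*-C\eta^2\|T_4\|_*-CN/\sqrt M,\tag{10}$$

where $\gamma_k=2^{1-k}/\sqrt{(k-1)!}$.

We recall the standard facts on Wick polynomials [14]. Let $y$ be standard Gaussian in $\mathbb R^M$. The Wick polynomial $I_m(f)$ of degree $m$ is linear in the symmetric tensor $f$, and $I_m(v^{\otimes m})=\mathrm{He}_m(v\cdot y)$ for unit $v$. Other tensors are first symmetrized. Different degrees are orthogonal, and

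$$\mathbb EI_m(f)^2=m!\,\|f\|^2,\qquad\partial_vI_m(f)=mI_{m-1}(f[v]),$$

$$I_m(f)I_{m'}(f')=\sum_rr!\binom mr\binom{m'}rI_{m+m'-2r}(f\otimes_rf').\tag{11}$$

The symmetric operator $\mathcal L=\Delta-y\cdot\nabla$ acts on degree $m$ as multiplication by $-m$.

We need two estimates for a nearly Gaussian polynomial. The second is a version of a theorem of Biermé, Bonami, Nourdin and Peccati [15].

**Lemma 2.** Let $\chi$ be a Wick polynomial of odd degree $n$ and variance $s^2$. Put $\Gamma=|\nabla\chi|^2/n$ and $V=\operatorname{Var}\Gamma$. Let $\phi$ be smooth with bounded derivatives of all positive orders. If $Y$ is a Wick polynomial of degree $m$, with $0<m<2n$ and $m\ne n$, then

$$|\mathbb E\,Y\phi(\chi)|\le n\,\|\phi''\|_\infty\sqrt{V\,\mathbb EY^2}.\tag{12}$$

Moreover,

$$|\mathbb E\phi(\chi)-\mathbb E\phi(sg)|\le n^2\,\|\phi^{(4)}\|_\infty V.\tag{13}$$

*Proof.* Set $\phi_t(x)=\mathbb E\phi(\sqrt t\,x+\sqrt{1-t}\,sg)$ and $K(t)=\mathbb E\,Y\phi_t(\chi)$. We have

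$$2t\,\partial_t\phi_t=x\phi_t'-s^2\phi_t'',\qquad\mathcal L\phi_t(\chi)=-n\,[\chi\phi_t'(\chi)-\Gamma\phi_t''(\chi)].$$

Moving $\mathcal L$ onto $Y$ gives

$$2tK'(t)-\frac mnK(t)=\mathbb E\big[Y(\Gamma-s^2)\phi_t''(\chi)\big].\tag{14}$$

Here $\mathbb E\Gamma=s^2$ and $|\phi_t''|\le t\|\phi''\|_\infty$. With $\nu=m/(2n)<1$, it follows that

$$|(t^{-\nu}K)'|\le\tfrac12t^{-\nu}\|\phi''\|_\infty\sqrt{V\,\mathbb EY^2}.$$

Since $Y$ is orthogonal to $1$ and $\chi$, Taylor's formula gives $K(t)=O(t)$ as $t\to0$. Integration over $(0,1)$ proves (12).

Equation (14) also holds for $Y=1$ and $m=0$. By (11), $\Gamma-s^2$ is a sum of Wick polynomials of degrees $2,4,\dots,2n-2$, each of variance at most $V$. None has the odd degree $n$. Apply (12) to each of them, with $\phi_t''$ in place of $\phi$, and use $|\phi_t^{(4)}|\le t^2\|\phi^{(4)}\|_\infty$. Integrating $K'$ gives (13). ∎

*Proof of Proposition 1.* Choose a symmetric flat $W$ with $\langle T_k,W\rangle=\|T_k\|_*$, and put $n=k-1$. Define a random vector $w$ by

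$$v\cdot w=I_n(W[v])/\sqrt{n!}\,.$$

Its covariance $\Sigma$ satisfies $\Sigma\preceq I$ by flatness. The trial center is

$$\zeta=\tfrac12y+\eta w+\xi,\tag{15}$$

where $\xi$ is an independent centered Gaussian vector with covariance $\frac34I-\eta^2\Sigma\succeq\frac12I$. Thus $\mathbb E\zeta\zeta^T=I$.

We first check (7). By (11), the nonconstant terms of $|w|^2$ have kernels proportional to $W\otimes_rW$, with $1\le r\le n$. These are flat, so $\operatorname{Var}|w|^2=O(M)$. The two terms of $y\cdot w$ have kernels proportional to $W$ and to the contraction of $W$ with the identity matrix. Both have norm at most $\sqrt M$. Finally, $\mathbb E(w\cdot\xi)^2\le M$ and $\operatorname{Var}|y/2+\xi|^2\le2M$. So (7) holds.

Now fix a unit vector $v$, put $h=v\cdot y$, and expand

$$v\cdot w=\chi_0+D,\qquad D=\sum_{r=1}^n\mathrm{He}_r(h)\,\chi_r.$$

Here $\chi_r$ is a Wick polynomial of degree $n-r$ in the component of $y$ orthogonal to $v$. In particular, $\chi_n=\langle W,v^{\otimes k}\rangle/\sqrt{n!}$ is a constant of modulus at most 1. We have

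$$\mathbb ED^2=\sum_{r\ge1}r!\,\mathbb E\chi_r^2\le\mathbb E\big(\partial_v(v\cdot w)\big)^2=n\,\|W[v,v]\|^2.\tag{16}$$

Let $s^2$ and $V$ be the quantities of Lemma 2 for $\chi_0$. The kernel of $\chi_0$ is obtained from that of $v\cdot w$ by projecting every index onto $v^\perp$. For symmetric $f$, the number $\|f\otimes_rf\|^2$ is the sum of the fourth powers of the singular values of $f$ across a cut, so projection cannot increase it. Hence (11) gives

$$V\le C\sum_{r=1}^{n-1}\|W[v]\otimes_rW[v]\|^2.\tag{17}$$

Let $U_t(x)=\mathbb Eu(x+\sqrt t\,g)$. For $t\ge1/2$, its $x$-derivatives of each positive order are uniformly bounded, and $\partial_tU_t=U_t''/2$. Averaging over $\xi$ gives

$$\mathbb Eu(v\cdot\zeta)=\mathbb EU_t(h/2+\eta\chi_0+\eta D),\qquad t=\tfrac34-\eta^2s^2-\eta^2\,\mathbb ED^2.$$

We drop the last term of $t$ and expand to first order in $\eta D$, at a total cost $O(\eta^2\mathbb ED^2)$. We then integrate by parts in $h$, which is independent of all the $\chi_r$. With $U=U_{1-\eta^2s^2}$, the result is

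$$\mathbb Eu(v\cdot\zeta)=\mathbb EU(\eta\chi_0)+\eta\sum_{r=1}^n2^{-r}\,\mathbb E\big[\chi_rU^{(r+1)}(\eta\chi_0)\big]+O(\eta^2\mathbb ED^2).$$

Note that $\mathbb EU^{(m)}(\eta sg)=\hat u_m$. Apply (13) to the first term and to the term $r=n$, and (12) to the terms $1\le r<n$. This yields

$$\mathbb Eu(v\cdot\zeta)=\hat u_0+\gamma_k\eta\hat u_k\langle W,v^{\otimes k}\rangle+O\big(\eta^2(\mathbb ED^2+V)\big).\tag{18}$$

Each squared norm on the right of (16) and (17) equals $\langle W',v^{\otimes4}\rangle$ for a tensor $W'$ that does not depend on $v$. For (16), take $W'=W\otimes_{k-2}W$. For (17), contract two copies of $W\otimes_rW$ over all indices except the two in each copy that receive $v$. All these tensors are flat by Lemma 1. The errors in (18), summed over $v=v_1,\dots,v_N$, are therefore $O(\eta^2\|T_4\|_*)$. Giving $\eta$ the sign of $\hat u_k$ and using (8) proves (10). ∎

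*Moment tensors of a finite data set.* It remains to use the finiteness of $N$.

**Proposition 2.** For each even $k\ge8$ there are $\kappa,c>0$ such that every spread configuration with $M\ge12$ satisfies

$$\|T_4\|_*>\kappa\sqrt{NM}\qquad\text{or}\qquad\|T_k\|_*\ge c\sqrt{NM}.$$

The starting point is the inequality $\|T_k\|^2=\sum_{i,j}(v_i\cdot v_j)^k\ge N$, for the power sum familiar from Welch's bound [16]. If $\sqrt{M/N}\,T_k$ were flat, we could test $T_k$ against it and be done. In general it is not flat, and we must modify it without losing this positivity.

For a family of vectors or tensors $(A_j)$, let $b(A_j)$ denote the operator norm of its Gram matrix. Equivalently, it is the best constant in $\sum_j\langle A_j,X\rangle^2\le b\,\|X\|^2$. Its square root is subadditive, and

$$b(A_j\otimes B_j)\le b(A_j)\max_j\|B_j\|^2,$$

$$\Big\|\sum_jK_j\otimes A_jB_j^T\Big\|_{\rm op}\le\max_j\|K_j\|_{\rm op}\sqrt{b(A_j)\,b(B_j)}.\tag{19}$$

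The first inequality follows from the definition. For the second, factor the matrix through the block diagonal matrix with blocks $K_j$.

We also use a trimming step. A positive semidefinite $M\times M$ matrix $X$ has at most $M/12$ eigenvalues above $12\operatorname{tr}X/M$. To *trim* $X$ is to restrict to the orthogonal complement of their eigenvectors.

*Proof of Proposition 2.* Put $R=N/M$ and $\epsilon=\kappa/\sqrt R$, with $\kappa\le1$ to be chosen, and assume $\|T_4\|_*\le\epsilon N$. Constants in this proof do not depend on $\kappa$.

**Step 1: splitting the matrices $v_iv_i^T$.** Let $0\preceq\rho\preceq I$ be an operator on symmetric matrices. View it as a tensor $\rho=\sum_a\lambda_aB_a\otimes B_a$, with orthonormal $B_a$ and $0\le\lambda_a\le1$. Its partial trace is $\tau(\rho)=\sum_a\lambda_aB_a^2$.

If $\tau(\rho)\preceq I$, then $\rho$ is flat. Across the cut $12|34$ its norm is $\max\lambda_a$. Across a cut separating one index, its squared norm is $\|\sum\lambda_a^2B_a^2\|_{\rm op}$. For the other two cuts, use $\pm2B\otimes B\preceq B^2\otimes I+I\otimes B^2$.

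Hence $\langle T_4,\rho\rangle\le\epsilon N$ under the constraint $\tau(\rho)\preceq I$, which is strictly satisfied at $\rho=0$. Lagrange duality gives $X\succeq0$ such that

$$\langle T_4,\rho\rangle+\operatorname{tr}X-\operatorname{tr}\big(X\tau(\rho)\big)\le\epsilon N\qquad\text{for all }0\preceq\rho\preceq I.\tag{20}$$

In particular, $\operatorname{tr}X\le\epsilon N$. Trim both $X$ and $T_2$, and let $P_0$ project onto the remaining subspace.

Consider the quadratic form $\sum_i(v_i^TBv_i)^2$ on symmetric matrices with $B=P_0BP_0$. Let $\Pi$ project onto its eigenspaces with eigenvalues above $24\epsilon R$. Each normalized eigenmatrix has $\operatorname{tr}(XB^2)\le12\epsilon R$. So (20) with $\rho=\Pi$ shows that these eigenvalues sum to at most $2\epsilon N$. Define

$$H_i^0=\Pi(P_0v_iv_i^TP_0),\qquad L_i^0=P_0v_iv_i^TP_0-H_i^0.$$

Then $\sum_i\|H_i^0\|^2\le2\epsilon N$ and $b(L_i^0)\le24\epsilon R$. The set $J=\{j:\|H_j^0\|^2\le24\epsilon\}$ omits at most $N/12$ indices. Finally, trim $\sum_i(H_i^0)^2$. This leaves a projection $P_1\preceq P_0$ of corank at most $M/4$.

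For any projection $P\preceq P_1$, set $a_i=Pv_i$, $H_i=PH_i^0P$ and $L_i=PL_i^0P$. Then $a_ia_i^T=L_i+H_i$, and

$$b(a_i)\le12R,\qquad b(L_i)\le24\epsilon R,\qquad\sum_iH_i^2\preceq24\epsilon R\,I,$$

$$\sum_i\|H_i\|^2\le2\epsilon N,\qquad\|H_j\|^2\le24\epsilon.\tag{21}$$

Here and below, $i$ runs over all indices and $j$ runs over $J$.

**Step 2: choosing $P$.** Put $A=\sum_ja_j^{\otimes k}$ and $\theta=\|A\|^2$, and let $\sigma$ be the norm of $A$ across a cut separating one index. If $P$ has corank at most $M/3$, then (9) gives $\sum_j|a_j|^2\ge N-5N/12-N/12=N/2$. Since $k$ is even,

$$\theta\ge\sum_j|a_j|^{2k}\ge2^{-k}N.\tag{22}$$

Start from $P=P_1$, and remove from the range of $P$ a unit vector $e$ with $\|A[e]\|=\sigma$. This lowers $\theta$ by at least $\sigma^2$, and so raises $1/\theta$ by at least $\sigma^2/\theta^2$. Repeat this $\lfloor M/12\rfloor$ times. By (22), the total rise is at most $2^k/N$. At some stage, therefore,

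$$\sigma\le C\theta/\sqrt{NM}.\tag{23}$$

We fix the projection $P$ of that stage.

**Step 3: the test tensor.** Let $b_m=b(a_j^{\otimes m})$. Writing $a_j^{\otimes3}=L_j\otimes a_j+H_j\otimes a_j$, we obtain from (19) and (21)

$$b_m\le12R\quad(m\ge1),\qquad b_m\le C\epsilon R\quad(m\ge3).\tag{24}$$

For each pair $\pi$ of index positions, let $E_\pi=\sum_jH_j\otimes a_j^{\otimes(k-2)}$, with $H_j$ in the positions $\pi$. Set

$$W=A-\sum_\pi E_\pi.$$

We claim that $E_\pi$ has norm $O(\epsilon R)$ across every cut except the one with $\pi$ as a side. If each side contains a factor $a_j$, then one side contains at least three. Take $K_j$ in (19) to be $H_j$, arranged as a row, a column or a square matrix. The norm is at most $C\sqrt\epsilon\,\sqrt{R\cdot\epsilon R}=C\epsilon R$. Otherwise, the cut separates a single index of $\pi$. In this case, for unit $e$,

$$\Big\|\sum_jH_je\otimes a_j^{\otimes(k-2)}\Big\|^2\le b_{k-2}\sum_j|H_je|^2\le C(\epsilon R)^2.$$

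This proves the claim.

Now consider a cut of $W$. If its smaller side has one index, $A$ contributes $\sigma$. If that side has at least three indices, $A$ contributes $O(\epsilon R)$ by (19) and (24). If that side is a pair $\pi$, we combine

$$A-E_\pi=\sum_jL_j\otimes a_j^{\otimes(k-2)},$$

which has norm $O(\epsilon R)$ by (19), (21) and (24). Since $\epsilon R\le N/\sqrt{NM}$, equations (22) and (23) show that the norm of $W$ across every cut is at most

$$\sigma+C\epsilon R\le C\theta/\sqrt{NM}.\tag{25}$$

**Step 4: the overlap with $T_k$.** The main term is

$$\theta':=\langle T_k,A\rangle=\sum_{i,j}(a_i\cdot a_j)^k\ge\theta.$$

Each correction has the form

$$\langle T_k,E_\pi\rangle=\sum_{i,j}\big(\langle L_i,H_j\rangle+\langle H_i,H_j\rangle\big)(a_i\cdot a_j)^{k-2}.$$

By (21), $\sum_{i,j}\langle L_i,H_j\rangle^2\le48\epsilon^2RN=48\kappa^2N$. Since $2k-4\ge k$, the Cauchy–Schwarz inequality bounds the first part by $C\kappa\sqrt{N\theta'}$.

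For the second part, $k-2\ge6$ gives $\sum_j(a_i\cdot a_j)^{k-2}\le b_3$ for every $i$. Also $\sum_i\|H_i\|\le N\sqrt{2\epsilon}$. So this part has modulus at most $N\sqrt{2\epsilon}\,\sqrt{24\epsilon}\;b_3\le C\kappa^2N$.

Using $N\le2^k\theta'$, we conclude that $\langle T_k,W\rangle\ge(1-C\kappa)\theta'\ge\theta/2$ for a small fixed $\kappa$. Dividing $W$ by the bound (25) makes it flat, and gives $\|T_k\|_*\ge c\sqrt{NM}$. ∎

*Least clustered configurations.* We can now prove Theorem 2. Only spread configurations remain. If $\|T_4\|_*>\kappa\sqrt{NM}$, apply (10) with $k=4$. The gain and the loss are then multiples of the same norm. Since $\hat u_4\ne0$, a small fixed $\eta$ leaves a net gain $c\|T_4\|_*$.

Otherwise, apply Proposition 2 and (10) with the degree $k\ge8$ for which $\hat u_k\neq0$. The net gain is at least $(c|\eta|-C\eta^2)\sqrt{NM}$, and again a small fixed $\eta$ gives (3). ∎

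For Theorem 1, equation (2) gives $\hat u_2=G(\mu)\ne0$ and $\hat u_4=(\mu^2-1)G(\mu)\neq0$. Consecutive Hermite polynomials have no common zero. By the three-term recurrence, $\mathrm{He}_m$ and $\mathrm{He}_{m+2}$ can therefore share only the zero $0$. Since $\mathrm{He}_6(0)\neq0$, one of $\hat u_8$ and $\hat u_{10}$ is nonzero, and Theorem 2 applies. For $N\le c_1M^2$ we have $N/\sqrt M\le\sqrt{c_1}\sqrt{NM}$. A small $c_1$ thus absorbs the error term in (3), and it also forces $M\ge12$. The upper bound follows from (4) and (5). ∎

The theorem has a direct reading in the statistical mechanics of [1]. Take the null distribution uniform on the sphere, with $Z(\beta)=\mathbb Ee^{\beta S_{\max}}$ and $\beta f(\beta)=-\log Z(\beta)/N$. For $\beta<0$, Jensen's inequality gives $S_*\le-Nf(\beta)\le\mathbb ES_{\max}$, and the lower value is the limit as $\beta\to-\infty$. Under the assumptions of Theorem 1,

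$$c_2\sqrt{M/N}\le-f(\beta)-\bar s\le4\sqrt{M/N}\qquad\text{for all }\beta<0.$$

The cluster $p$-value is exactly 1 for all scores below $N\bar s+c_2\sqrt{NM}$. At a fixed center, by contrast, the score is a sum of independent sub-Gaussian terms. By (5) and Hoeffding's inequality, it reaches that level with probability at most $e^{-cM}$, provided $c_1$ is small enough. A test that ignores the optimization of the center would thus assign an exponentially small $p$-value to every data set.

*Application to signed sums and cluster sizes.* Let $\Lambda(N,M)$ be the minimum, over unit vectors $v_1,\dots,v_N\in\mathbb R^M$, of $\max_\pm|\sum_i\pm v_i|$. This is the polarization constant studied in [7]. Here the restrictions on $N$ disappear.

**Corollary 1.** For all $N,M\ge1$, with absolute implied constants,

$$\Lambda(N,M)=\sqrt{\frac2{\pi M}}\;N+\Theta\Big(\sqrt N+\frac N{M^{3/2}}\Big).$$

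*Proof.* For $u(h)=|h|$, the longest signed sum has length $F_{\max}/\sqrt M$. Also $\hat u_0=\sqrt{2/\pi}$, and all even Hermite coefficients are nonzero. Averaging over $z$ and using (4) give

$$N\,\mathbb E|\omega_1|\le\Lambda\le N\,\mathbb E|\omega_1|+2\sqrt N.$$

By (6), it remains to show $\Lambda\ge\hat u_0N/\sqrt M+c\sqrt N$. For $N<M$ this follows from the bound $\Lambda\ge\sqrt N$, given by random signs. For $N\ge M$, place $\ell$ copies of the configuration in mutually orthogonal spaces. This multiplies $N$, $M$ and $F_{\max}$ by $\ell$. Apply (3), divide by $\ell$, and let $\ell\to\infty$. The error term vanishes. ∎

The method also controls the number of members of a cluster, $\#\{i:v_i\cdot z>\mu\}$. This is a cap discrepancy with both the size of the cap and the sign of the deviation prescribed.

**Corollary 2.** For $\mu\notin\{0,\pm\sqrt3\}$ there is $c>0$ with the following property. If $M\le N\le cM^2$, every configuration has a center with at least $N\Pr(g>\mu)+c\sqrt{NM}$ members, and a center with at most $N\Pr(g>\mu)-c\sqrt{NM}$ members.

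*Proof.* Take $u(h)=\pm\mathbf 1\{h>\mu\}$, so that $\hat u_k=\pm G(\mu)\mathrm{He}_{k-1}(\mu)$ for $k\ge1$. Then $\hat u_2\hat u_4\ne0$, and one of $\hat u_8,\hat u_{10}$ is nonzero. The smoothed functions $U_t$ still have bounded derivatives, so only (8) needs a new argument.

Every trial center above contains an independent Gaussian summand of covariance $I/2$. Conditionally on the component $\zeta^\perp$ orthogonal to $v$, the variable $v\cdot\zeta$ therefore has density at most 1. For $M>2\mu^2$, the normalized center $z$ satisfies $v\cdot z>\mu$ exactly when $v\cdot\zeta>\mu|\zeta^\perp|/\sqrt{M-\mu^2}$. By (7), this threshold differs from $\mu$ by $O(M^{-1/2})$ in mean. This proves (8), and the rest of the proof is unchanged. ∎

The exception $\mu=0$ is necessary in Corollary 2: a data set made of antipodal pairs has at most $N/2$ points in every open hemisphere.

*Conclusions.* For vectors of equal length, $\mu\neq\pm1$ and $M\le N\le c_1M^2$, we have determined the order of the excess cluster score in the limit $\beta\to-\infty$. An excess of order $\sqrt{NM}$ is forced by the number of data points and their dimension, however the points are arranged.

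The proof does not identify the constant in front of $\sqrt{NM}$. It also leaves open the thresholds $\mu=\pm1$, where the fourth Hermite coefficient vanishes and a large fourth moment tensor no longer gives a gain in (10). The regime $\mu\propto\sqrt M$, in which clusters have a fixed opening angle and the problem is closest to sphere packing, lies outside our results.
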